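# Stability of SGD on Linear Models: The Exact Price of Ill-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses, stability bounds the generalization gap of stochastic gradient descent (SGD) by the training time divided by the sample size $n$. For linear models with a curved loss, Zhang et al. [1] replaced the training time by the condition number of the data. They asked for lower bounds on on-average stability that would show whether data-dependent bounds are tight. The empirical risk minimizer depends on neither quantity: its gap is $O(d/n)$.

We show that the last iterate of SGD follows a third law. Suppose the curvature of the loss varies by a factor $\kappa$ over the range of the model's outputs. Let $\chi$ be the smaller of the training time and the condition number. Without regularization and with small steps, the gap is
$$O\!\left(\frac{d^{1-\theta}\chi^{\theta}}{n}\right),\qquad \theta=\theta(\kappa)=\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 ,$$
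where $d$ may be replaced by an effective dimension. The exponent is optimal for linear models with vector outputs. For scalar outputs the optimal exponent lies between $\theta(\sqrt\kappa)$ and $\theta(\kappa)$. So for every $\kappa>1$ the gap can exceed $d/n$ by a factor exponential in $d$. Averaging the iterates, or stopping at a random time, removes this factor. For random stopping we also prove a matching lower bound that holds for every distribution with noisy labels under logistic-type losses.

## 1 Introduction

Hardt, Recht and Singer [2] explained the generalization of SGD by comparing two runs on datasets that differ in one sample. For smooth convex losses, their bound is proportional to the sum of the step sizes. Zhang, Zhang, Bald, Pingali, Chen and Goswami [1] proved that this linear growth occurs in the worst case. They also showed that it stops for linear models whose loss is curved as a function of the output. Their bound is of order $1/(\xi n)$, where $\xi$ is a lower bound on the Rayleigh quotient of the sample covariance.

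Both bounds are large when training is long and the covariance has small eigenvalues, as it does for correlated features and kernel methods. For the empirical risk minimizer, small eigenvalues are harmless. Its on-average stability is $O(d/n)$ and is invariant under linear changes of coordinates [3, 4]. SGD has no such invariance. This paper determines how much it loses.

**Table 1.** Bounds on $n$ times the on-average stability of linear models. [H] is from [2], [Z] is from [1], and \* marks results of this paper. Here $\tau$ is the sum of the step sizes, $\chi\approx\min\{\tau,1/\xi\}$, and $d_\tau\le\min\{d,\chi\}$ is the effective dimension. Step sizes are small, and factors depending only on the loss are omitted.

| Output | Last iterate | Uniformly random iterate |
|---|---|---|
| Earlier upper bounds | $\tau$ [H], $1/\xi$ [Z] | $\tau$ [H], $1/\xi$ [Z] |
| Upper bound | $d_\tau^{1-\theta}\chi^{\theta}$ \* | $d_\tau$ \* |
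| Lower bound | every exponent below $\theta$, worst case \* | $d_\tau$, every noisy distribution \* |

**Our results.** We group them by the question they answer. The upper bounds apply while the model's outputs stay where the loss is curved, a condition made precise in Section 3.

### 1.1 The Last Iterate

**Question 1:** Can the data make SGD as stable as empirical risk minimization, with no regularizer? If not, how must stability depend on the training time and the Rayleigh quotient?

**Result 1:** The dependence is at most a power $\theta<1/2$ (Theorem 1). For logistic regression with logits in $[-3,3]$, this power is below $0.082$. For constant step sizes, independent of $n$, we prove a bound with power close to $2\theta<1$.

**Result 2:** The power $\theta$ cannot be lowered (Theorem 2). Even with scalar outputs, and for every $\kappa>1$, there are models with $O(\log n)$ parameters on which the gap of the last iterate is $n^{-1+\Omega(1)}$.

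### 1.2 Lower Bounds for a Given Distribution

**Question 2:** Can on-average stability be bounded from below in terms of the data distribution at hand? This is the first open problem of [1].

**Result 3:** For every convex problem, the gap of a random iterate equals a nonnegative measure of divergence between the twin runs, minus an explicit step-size term (Lemma 6). For logistic-type losses with noisy labels, this determines the gap as $\Theta(d_\tau/n)$ for every feature distribution (Theorem 3).

## 2 Related Works

Stability as a route to generalization is developed in [5, 6]. Data-dependent bounds for SGD in terms of gradient variance or training loss appear in [7, 8], and we use second moments of the divergence as in [8]. Without strong convexity, the convex bounds in these works grow with the sum of the step sizes. Worst-case lower bounds of order $\tau/n$ on the gap and on the excess risk are proved in [9] and [10], respectively. They do not address losses whose curvature in the output is bounded below.

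Koren and Levy [3] and Gonen and Shalev-Shwartz [4] obtain $O(d/n)$ for empirical minimizers by averaging leverage scores over the sample. We borrow this device. The closest work on SGD is that of Vary, Farghly, Kuzborskij and Rebeschini [11], who relate the on-average stability of multipass preconditioned SGD to an effective dimension. They prove contraction in a fixed norm, under an alignment condition that bounds a power of the preconditioned condition number by a constant. Our norm changes with time, and no alignment is needed. Effective dimensions also control the excess risk of early-stopped methods [12, 13]. That is a different quantity from the gap studied here.

Two ideas come from other fields. Bounding an unknown Hessian through a quadratic inequality with a multiplier is standard in robust control and in the analysis of optimization methods [14]. Self-similar solutions are a known source of counterexamples for parabolic systems [15], and maximal regularity can fail when coefficients are rough in time [16]. Lemma 4 is in this spirit, but uses no result from these papers.

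## 3 Preliminaries

A sample is $z=(X,y)$, where $X\in\mathbb R^{k\times d}$ has operator norm at most $R$. A *linear model* has loss $f(w;z)=f_y(Xw)$. The case $k=1$ is the setting of [1], and larger $k$ allows vector outputs. The population risk is $F(w)=\mathbb E_z f(w;z)$. The empirical risk on an i.i.d. sample $S=(z_1,\dots,z_n)$ is $F_S$.

**Definition 1 (Curved loss).** Let $0<\gamma<\beta$ and let $\mathcal K\subseteq\mathbb R^k$ be convex. The loss is *curved on $\mathcal K$* if every $f_y$ is $C^2$, convex and $L$-Lipschitz, with $\nabla^2f_y\preceq\beta I$ everywhere and $\nabla^2f_y\succeq\gamma I$ on $\mathcal K$. We put $\kappa=\beta/\gamma$.

These are the conditions on the loss in [1, Theorem 3]. We make $\mathcal K$ explicit because a Lipschitz function cannot be strongly convex everywhere. The loss is assumed curved unless a statement says otherwise.

SGD starts at $w_0=0$ and takes $T$ steps
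$$w_{t+1}=w_t-\alpha\nabla f(w_t;z_{i_t}),$$
with $i_t$ independent and uniform on $\{1,\dots,n\}$. Write
$$\tau=\alpha T,\qquad a=\alpha\beta R^2,\qquad \lambda=\frac1{\beta\tau}.$$
The twin dataset $S'$ replaces $z_1$ by a fresh sample $z_0$. Its run $w_t'$ uses the same indices, and $\Delta_t=w_t-w_t'$ is the *divergence*.

**Definition 2 (On-average stability).** For an output $w$ of the run on $S$, with twin $w'$, let
$$\widehat\varepsilon(w)=\mathbb E\,[f(w';z_1)-f(w;z_1)].$$

By exchangeability, $\widehat\varepsilon(w)=\mathbb E[F(w)-F_S(w)]$. Lower bounds on $\widehat\varepsilon$ are therefore lower bounds on the generalization gap itself.

Let $\delta$ be the probability that $X_jw_t\notin\mathcal K$ for some $t\le T$ and $0\le j\le n$. Our upper bounds contain the term
$$\varepsilon_0=4\delta L^2R^2\tau,$$
which vanishes if the outputs stay in $\mathcal K$.

**Definition 3 (Effective dimension and condition number).** Let $\Sigma=\frac1n\sum_{j=0}^nX_j^\top X_j$, and let $\xi$ be its least nonzero eigenvalue ($\xi=R^2$ if $\Sigma=0$). Put
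$$h_j=\|X_j(\Sigma+\lambda I)^{-1}X_j^\top\|,\qquad \chi_S=\frac{R^2}{\xi+\lambda},$$
$$d_\tau=\mathbb Eh_1,\qquad d^*_\tau=1+\mathbb E\max_jh_j,\qquad \chi=\mathbb E\chi_S .$$

We have $h_j\le\min\{n,\chi_S\}$ and $\frac1n\sum_jh_j\le\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$, with equality in the latter when $k=1$. Hence
$$d_\tau\le\min\{d,n,\chi\},\qquad \chi\le\min\{\beta R^2\tau,\ \mathbb E[R^2/\xi]\}.$$
The number $\chi/R^2$ is the expected regularized inverse Rayleigh quotient of [1], with $\lambda$ in the place of the regularizer.

We write $\|u\|_A^2=u^\top Au$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\kappa$.

## 4 Main Results

We bound the last iterate from above, show that the exponent is tight, and then turn to averaging. The proofs are in the appendices.

### 4.1 Upper Bounds for the Last Iterate

Condition on $z_0,\dots,z_n$. Let $\mathbb E_{\mathcal A}$ be the expectation over the indices, and $\mathbb E_t$ the expectation over $i_t$ given the past. Define
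$$A=\alpha\frac{\beta+\gamma}2\Sigma+\frac1TI,\qquad N=\frac{\chi_S}{a}\le T,\qquad \Gamma=\frac{4\alpha L^2(h_0+h_1+an)}{\beta n^2}.$$

**Lemma 1 (Dynamics of divergence).** Let $a\le1/4$. There is an adapted sequence in the range of $\Sigma$,
$$u_0=0,\qquad u_{t+1}=(I-B_t)u_t-g_t,$$
that equals $\Delta_t$ for all $t\le T$ outside an event of total probability at most $2\delta$. It satisfies
$$0\preceq B_t\preceq2aI,\quad \alpha\gamma\Sigma\preceq\mathbb E_tB_t\preceq\alpha\beta\Sigma,\quad \|\mathbb E_tg_t\|^2_{A^{-1}}\le\Gamma,\quad \mathbb E_t\|g_t\|^2\le\Gamma, \tag{1}$$
$$\mathbb E_{\mathcal A}\|u_t\|^2\le CN\Gamma,\qquad \frac1T\sum_{t<T}\mathbb E_{\mathcal A}\|u_t\|_A^2\le C\Gamma. \tag{2}$$

The norm $\|\cdot\|_A$ controls the change in outputs, but (2) bounds it only on average over time. SGD can expand this norm, because its Hessians need not commute with $A$. We therefore use a norm that is nearly Euclidean at first and moves towards $\|\cdot\|_A$ as the final time approaches. Set
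$$\omega=2\theta(\kappa),\quad q=\frac{\kappa-1}{\kappa+1},\quad b=\frac2{1+\omega},\quad c_0=\frac{1-\omega}2,$$
$$P_s=A^{-1}+bsI,\qquad Q_s=P_s^{-1}.$$
The exponent enters through the identity $q^2=b^2\omega$.

**Lemma 2 (Moving norm).** Let $B$ be symmetric with $(1-q)A\preceq B\preceq(1+q)A$. For $s>0$ and $0\le\nu\le c_0$,
$$bI-P_sB-BP_s\preceq\frac{\omega+2\nu}{s}P_s-c_0\nu sA .$$

**Lemma 3 (One step of SGD).** Let $s\ge1$ and $64a/c_0\le\nu\le c_0$. Any adapted recursion $u_{t+1}=(I-B_t)u_t-g_t$ that satisfies (1) for some $\Gamma\ge0$ obeys
$$\mathbb E_t\|u_{t+1}\|^2_{Q_s}\le\Big(1+\frac{\omega+3\nu}s+\frac2{s^2}+\frac4T\Big)\|u_t\|^2_{Q_{s+1}}+\frac{C\Gamma}{\nu s}.$$

Iterating Lemma 3, with $s$ counting down to the final time, gives the upper bound.

**Theorem 1 (Stability of the last iterate).** Let $\theta=\theta(\kappa)$. The following hold for every distribution and every $T$.

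(a) If $a\le c\,d_\tau/n$, then
$$|\widehat\varepsilon(w_T)|\le\frac{CL^2d_\tau}{\beta n}\Big(\frac\chi{d_\tau}\Big)^{\theta+Ca}+\varepsilon_0 .$$

(b) If $a\le c$, then
$$|\widehat\varepsilon(w_T)|\le\frac{CL^2d^*_\tau}{\beta n}\Big(1+\frac\chi{d^*_\tau}\Big)^{2\theta+Ca}+\varepsilon_0 .$$

**Remark 1.** Up to constants depending on $\kappa$, the bounds of [1, 2] correspond to the exponent $1$. The term $Ca$ can be dropped from the exponent in (a) when $a\log(\chi/d_\tau)\le1$. The step-size condition in (a) is much milder than that of [1], which requires steps of order $n^{-4}$ for a regularizer of order $n^{-4}$.

**Example: Logistic regression.** On $\mathcal K=[-M,M]$ we have $\beta=1/4$ and $\sqrt\kappa=\cosh(M/2)$. Thus $\theta=\frac12\tanh^4(M/4)$.

### 4.2 Lower Bounds for the Last Iterate

The construction has two stages. First, sampling noise accumulates along a slow eigenvector of the covariance, where it hardly affects the outputs. Then a changing Hessian passes it through faster and faster eigenvectors, so that it reaches the fastest ones at the stopping time.

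**Lemma 4 (Cascade).** Let $\kappa_1>1$, $q_1=\frac{\kappa_1-1}{\kappa_1+1}$ and $0<\omega_1<2\theta(\kappa_1)$. There is $C=C(\kappa_1,\omega_1)$ such that for every $H\ge C$ there exist

- an integer $m\le C\log H$, a diagonal matrix $0\prec\Lambda\preceq I_m$, and a unit vector $e$;
- a $C$-Lipschitz family $(K_t)_{0\le t\le H}$ of symmetric matrices of rank two, trace zero and norm at most $q_1$,

with the following property. Let $\Phi$ be the propagator of $\dot u=-\Lambda^{1/2}(I+K_t)\Lambda^{1/2}u$, and let $M=\Lambda^{1/2}\int_0^H\Phi(H,t)\,dt\,\Lambda^{1/2}$. Then
$$e^\top Me\ge H^{\omega_1/2}/C,\qquad |\operatorname{tr}M|\le C\log H .$$

The next lemma is a quantitative form of the usual influence-function expansion. It converts this linear response into a gap.

**Lemma 5 (First-order expansion).** Let every $f(\cdot\,;z)$ be convex and $C^3$, with derivatives of orders one to three bounded by $U\ge\max\{2,d,\tau\}$. Let $\bar w(t)$ be the gradient flow of $F$ from $0$, and $\Phi$ the propagator of $\dot u=-\nabla^2F(\bar w(t))u$. Put
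$$\zeta_t=\nabla f(\bar w(t);z)-\nabla F(\bar w(t)),\qquad V=\int_0^\tau\mathbb E_z\langle\zeta_\tau,\Phi(\tau,t)\zeta_t\rangle\,dt .$$
There is an absolute constant $C$ such that, for $n\ge U^C$ and $\alpha\le1/n$,
$$|n\,\widehat\varepsilon(w_T)-V|\le\frac{U^C}{\sqrt n},\qquad \mathbb P\Big(\max_{t\le T}\|w_t-\bar w(\alpha t)\|>\frac1U\Big)\le e^{-\sqrt n}.$$

**Theorem 2 (The exponent is optimal).** Fix $\kappa>1$ and $0<\theta_1<\theta(\kappa)$. There is $C=C(\kappa,\theta_1)$ with the following property. Let $L,R,\beta,\tau>0$ and an integer $D\ge1$ satisfy $Z:=\beta R^2\tau/D\ge C$. Then there are a linear model with a curved loss having these parameters, in dimension $d\le CD\log Z$, and a distribution, such that
$$\widehat\varepsilon(w_T)\ge\frac{L^2D}{\beta n}Z^{\theta_1}\qquad\text{and}\qquad\delta\le e^{-\sqrt n}$$
whenever $n\ge(DZ)^C$, $\alpha T=\tau$ and $a\le1/n$. If $\theta_1<\theta(\sqrt\kappa)$, one can take $k=1$.

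**Remark 2.** On these instances $d_\tau\le CD\log Z$ and $\chi\le DZ$. So Theorem 1(a) is false for any exponent below $\theta(\kappa)$. For scalar outputs, the exponents $\theta(\sqrt\kappa)$ and $\theta(\kappa)$ differ by a factor of at most $4$, and both tend to $1/2$ as $\kappa\to\infty$. Taking $D=1$ and $n=\lceil Z^C\rceil$ gives Result 2.

### 4.3 Averaging and Data-Dependent Lower Bounds

Let $w_{\rm avg}=\frac1T\sum_{t<T}w_t$, and let $w_{\rm rand}$ be drawn uniformly from $w_0,\dots,w_{T-1}$. The following identity is not limited to linear models.

**Lemma 6 (The gap as a divergence).** Let the loss be differentiable and Lipschitz in $w$. Let $G_t,G_t'$ be the stochastic gradients of the two runs, and put
$$\mathcal B_t=F_S(w_t')-F_S(w_t)-\langle\nabla F_S(w_t),w_t'-w_t\rangle .$$
Then
$$\widehat\varepsilon(w_{\rm rand})=\frac n{4\tau}\mathbb E\|\Delta_T\|^2+\frac nT\sum_{t<T}\mathbb E\Big[\mathcal B_t-\frac\alpha4\|G_t-G_t'\|^2\Big].$$

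For convex losses $\mathcal B_t\ge0$. Up to the step-size term, a large divergence therefore forces a large gap on the same distribution.

**Theorem 3 (Two-sided bounds for every distribution).**

(a) If $a\le c\,d_\tau/n$, then both $w=w_{\rm avg}$ and $w=w_{\rm rand}$ satisfy
$$|\widehat\varepsilon(w)|\le\frac{CL^2d_\tau}{\beta n}+\varepsilon_0 .$$

(b) Suppose $f_y(p)=\psi(p)-\langle y,p\rangle$ is convex, $\beta$-smooth and $L$-Lipschitz, and $\operatorname{Cov}(y\mid X)\succeq\sigma^2I$ almost surely for some $\sigma>0$. If $a\le1$, then
$$\widehat\varepsilon(w_{\rm rand})\ge\frac{\sigma^2d_\tau}{4\beta n}-\alpha L^2R^2 .$$

**Remark 3.** Part (b) covers logistic regression. It requires neither a correctly specified model nor a lower bound on curvature. For $a\le\sigma^2d_\tau/(8L^2n)$, it matches the main term of (a) up to a factor $CL^2/\sigma^2$. On the instances of Result 2, averaging lowers the gap from $n^{-1+\Omega(1)}$ to $O(\log n/n)$.

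## 5 Conclusion and Future Work

With a curved loss and small steps, averaged SGD has the stability of the empirical risk minimizer, with an effective dimension in place of $d$. The last iterate pays a further power $\theta(\kappa)$ of the training time or condition number, and this power is exact.

Two questions remain open here. a) What is the exact exponent for scalar outputs? b) For step sizes independent of $n$, can the exponent $2\theta$ in Theorem 1(b) be lowered to $\theta$?

## Appendix A: Proofs for Section 4.1

Since $\alpha\beta\lambda=1/T$, we have
$$A\succeq\frac{\alpha\beta}2(\Sigma+\lambda I),\qquad \|X_jP_sX_j^\top\|\le\frac{2(h_j+as)}{\alpha\beta}\quad(s\ge0). \tag{3}$$

### Proof of Lemma 1

Let $W_{t,j}$ be the average of $\nabla^2f_{y_j}$ over the segment from $X_jw_t'$ to $X_jw_t$. Let $J_t=\{i_t\}$ if $i_t\ne1$, and $J_t=\{0,1\}$ if $i_t=1$. Subtracting the two updates gives $\Delta_{t+1}=(I-B_t)\Delta_t-g_t$, where
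$$B_t=\alpha\sum_{j\in J_t}X_j^\top W_{t,j}X_j,\qquad g_t=\alpha\mathbf 1_{\{i_t=1\}}\big(\nabla f(w_t';z_1)-\nabla f(w_t;z_0)\big). \tag{4}$$
Now replace $W_{t,j}$ by $\gamma I$ whenever $W_{t,j}\not\succeq\gamma I$, and define $u_t$ by the resulting recursion. No replacement occurs if the outputs of both runs stay in $\mathcal K$, which has probability at least $1-2\delta$.

Each $W_{t,j}$ is determined before $i_t$ is drawn, and each $j\in\{0,\dots,n\}$ belongs to $J_t$ with probability $1/n$. This gives the bounds on $B_t$. By (3),
$$\|\mathbb E_tg_t\|^2_{A^{-1}}\le\frac{\alpha^2L^2}{n^2}\cdot\frac{2(\sqrt{h_0}+\sqrt{h_1})^2}{\alpha\beta}\le\Gamma,\qquad \mathbb E_t\|g_t\|^2\le\frac{4\alpha^2L^2R^2}n\le\Gamma .$$
This proves (1).

Write $\bar B_t=\mathbb E_tB_t$. We have $B_t^2\preceq2aB_t$ and $\kappa\bar B_t\succeq A-I/T$. Therefore
$$\begin{aligned}\mathbb E_t\|u_{t+1}\|^2&\le\|u_t\|^2-(2-4a)u_t^\top\bar B_tu_t+2\sqrt\Gamma\|u_t\|_A+2\Gamma\\&\le\Big(1+\frac1{\kappa T}\Big)\|u_t\|^2-\frac1{2\kappa}\|u_t\|_A^2+4\kappa\Gamma .\end{aligned}$$
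Iteration gives $\mathbb E_{\mathcal A}\|u_t\|^2\le CT\Gamma$. Summing the inequality over $t$ then gives the second part of (2).

The first part of (2) follows if $N>T/8$. Otherwise, use $\|u\|_A^2\ge\|u\|^2/(2N)$ on the range of $\Sigma$. The coefficient of $\|u_t\|^2$ becomes at most $1-1/(8\kappa N)$, and the claim follows again. ∎

### Proof of Lemma 2

Fix $u$, and put $v=P_su$ and $\mu=\omega+\nu$. The hypothesis gives $|v^\top(B-A)u|\le q\|v\|_A\|u\|_A$. Hence
$$-2v^\top Bu\le-2v^\top Au+\frac\mu s\|v\|_A^2+\frac{sq^2}\mu\|u\|_A^2 .$$
Substitute
$$v^\top Au=\|u\|^2+bs\|u\|_A^2,\qquad \|v\|_A^2=\|u\|^2_{A^{-1}}+2bs\|u\|^2+b^2s^2\|u\|_A^2 .$$
Using $2=b(1+\omega)$ and $q^2=b^2\omega$, we obtain
$$b\|u\|^2-2v^\top Bu\le\frac\mu s\|u\|^2_{A^{-1}}+b(\omega+2\nu)\|u\|^2-\frac{sb^2\nu(1-\mu)}\mu\|u\|_A^2 .$$
The first two terms sum to at most $\frac{\omega+2\nu}s\|u\|^2_{P_s}$. In the last term, $b\ge1$, $\mu\le1$ and $1-\mu\ge c_0$. ∎

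### Proof of Lemma 3

Write $Q=Q_s$ and $u=u_t$. Then
$$\mathbb E_t\|u_{t+1}\|_Q^2=u^\top(Q-Q\bar B_t-\bar B_tQ)u-2u^\top Q\,\mathbb E_tg_t+\mathbb E_t\|B_tu+g_t\|_Q^2 .$$

For the first term, apply Lemma 2 to $B=\bar B_t+I/T$ and multiply by $Q$ on both sides:
$$-Q\bar B_t-\bar B_tQ\preceq-bQ^2+\Big(\frac{\omega+2\nu}s+\frac2T\Big)Q-c_0\nu s\,QAQ .$$

The second term is at most $\frac{c_0\nu s}2\|Qu\|_A^2+\frac{2\Gamma}{c_0\nu s}$.

Since $Q\preceq I/s$ and $\bar B_t\preceq2A$, the third term is at most $\frac{8a}s\|u\|_A^2+\frac{2\Gamma}s$. The scalar inequality $(1+bx)^2\le4(1+bx+x^2)$ for $x\ge0$ gives $A\preceq4(Q+s^2QAQ)$. As $32a\le c_0\nu/2$,
$$\frac{8a}s\|u\|_A^2\le\frac\nu s\|u\|_Q^2+\frac{c_0\nu s}2\|Qu\|_A^2 .$$

On adding the three estimates, the terms in $\|Qu\|_A^2$ cancel. To finish, use $Q_s-bQ_s^2\preceq Q_{s+1}$, $Q_s\preceq(1+1/s)Q_{s+1}$ and $\omega+3\nu\le2$. ∎

### Proof of Theorem 1

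We always have $\|\Delta_T\|\le2LR\tau$. Lemma 1 therefore gives
$$|\widehat\varepsilon(w_T)|\le L\,\mathbb E\|X_1u_T\|+\varepsilon_0. \tag{5}$$
Put $\nu_0=64a/c_0$ and $\omega'=\omega+3\nu_0$. Choose $c$ so small that $\nu_0\le c_0/2$. Then $\omega'<1$.

Let $h=h_0+h_1+d_\tau$ in part (a), and $h=1+\max_jh_j$ in part (b). In both cases put $s_0=h/a\ge1$. By (3),
$$\|X_1u\|^2\le\frac{4h}{\alpha\beta}\|u\|^2_{Q_{s_0}}. \tag{6}$$

**Part (a).** Let $s_1=s_0+\lceil N\rceil$. Apply Lemma 3 to the last $\lceil N\rceil$ steps, with $s=s_1-1,\dots,s_0$ and
$$\nu_s=\nu_0+\frac{c_0}2(s/s_1)^{\omega/2}.$$
We have $\sum_s(\nu_s-\nu_0)/s\le C$, and there are at most $T$ steps. So the product of the growth factors with index in $[s_0,s)$ is at most $C(s/s_0)^{\omega'}$. Using $Q_{s_1}\preceq I/s_1$ and (2),
$$\mathbb E_{\mathcal A}\|u_T\|^2_{Q_{s_0}}\le C\Big(\frac{s_1}{s_0}\Big)^{\omega'}\frac{N\Gamma}{s_1}+C\Gamma\sum_s\Big(\frac s{s_0}\Big)^{\omega'}\frac{(s_1/s)^{\omega/2}}s\le C\Gamma\Big(\frac{s_1}{s_0}\Big)^{\omega'}.$$
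Here $s_1/s_0\le2+\chi_S/h$. Also $an\le d_\tau$, so $\Gamma\le4\alpha L^2h/(\beta n^2)$. With (6),
$$\mathbb E_{\mathcal A}\|X_1u_T\|\le\frac{CL}{\beta n}\,h\Big(1+\frac{\chi_S}h\Big)^{\omega'/2}.$$
The function $(x,y)\mapsto x^{1-p}(x+y)^p$ is concave for $0\le p\le1$. Take the expectation over the data by Jensen's inequality, and use $\mathbb Eh=3d_\tau\le3\chi$. Together with (5), this proves (a).

**Part (b).** We follow each visit to the replaced sample separately. By linearity $u_T=-\sum_tv_T^{(t)}$, where
$$v^{(t)}_{t+1}=g_t,\qquad v^{(t)}_{r+1}=(I-B_r)v^{(t)}_r\quad(r>t).$$
Fix $t$, drop the superscript, and condition on $i_0,\dots,i_t$. Split the remaining $l=T-1-t$ steps into a first phase and a last phase of $\lfloor l/3\rfloor$ steps each, and a middle phase.

*First phase.* For $s\ge s_0$, (3) and (4) give $\|P_s^{1/2}B_rP_s^{1/2}\|\le8as$. Hence $B_rP_sB_r\preceq8asB_r$ and $\mathbb E_r[B_rP_sB_r]\preceq16asA$. Lemma 2, with $B=\bar B_r+I/T$ and $\nu=\nu_0$, absorbs this term. Since $\|v_{r+1}\|\le\|v_r\|$, we get
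$$\mathbb E_r\|v_{r+1}\|^2_{P_{s+1}}\le\Big(1+\frac{\omega'}s+\frac2T\Big)\|v_r\|^2_{P_s}.$$
Start at $s=s_0$ and use $P_s\succeq sI$. At the end of the phase,
$$\mathbb E\|v\|^2\le C\rho_l\|g_t\|^2_{P_{s_0}},\qquad\text{where }\ \rho_l=\frac{(1+l/s_0)^{\omega'}}{s_0+l}.$$

*Middle phase.* Each step multiplies $\mathbb E\|v\|^2$ by at most $1-\alpha\gamma\xi$, and $\alpha\gamma\xi=(1/N-1/T)/\kappa$. The phase contributes a factor of at most $Ce^{-l/(3\kappa N)}$.

*Last phase.* Lemma 3, with $\Gamma=0$ and $\nu=\nu_0$, bounds $\mathbb E\|v_T\|^2_{Q_{s_0}}$ by $C\rho_l$ times the value of $\mathbb E\|v\|^2$ at the start of the phase.

The vector $g_t$ vanishes unless $i_t=1$, and $\|g_t\|^2_{P_{s_0}}\le16\alpha L^2h/\beta$ by (3). Combine the three phases with (6), take square roots, and average over $i_0,\dots,i_t$. Summing over $t$ gives
$$\mathbb E_{\mathcal A}\|X_1u_T\|\le\frac{CLh}{\beta n}\sum_{l\ge0}\rho_l\,e^{-l/(6\kappa N)}\le\frac{CLh}{\beta n}\Big(1+\frac N{s_0}\Big)^{\omega'}.$$
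For the last inequality, split the sum at $l=N+s_0$. Finally $N/s_0=\chi_S/h$ and $\mathbb Eh=d^*_\tau$, so Jensen's inequality and (5) prove (b). ∎

## Appendix B: Proofs for Section 4.2

### Proof of Lemma 4

*The profile.* Let $c_1=\frac{1-\omega_1}{1+\omega_1}$ and $\phi_0(s)=s^{\omega_1}e^{-c_1s}$. Then $\phi_0+\phi_0'=(\omega_1/s+1-c_1)\phi_0$. The probability density proportional to $s^{1-\omega_1}\phi_0^2$ is a Gamma density with
$$\mathbb E[s^{-1}]=\frac{2c_1}{1+\omega_1},\qquad \mathbb E[s^{-2}]=\frac{4c_1^2}{\omega_1(1+\omega_1)}.$$
Consequently
$$\frac{\int_0^\infty s^{1-\omega_1}(\phi_0+\phi_0')^2\,ds}{\int_0^\infty s^{1-\omega_1}\phi_0^2\,ds}=\frac{4\omega_1}{(1+\omega_1)^2}<q_1^2. \tag{7}$$
A smooth cutoff at $s\approx\epsilon$ changes both integrals by $O(\epsilon^{\omega_1})$. The effect of a cutoff near infinity also tends to zero. So the ratio in (7) stays below $q_1^2$ for some smooth nonzero $\phi\ge0$ supported in an interval $[s_-,s_+]\subset(0,\infty)$. The functions $\phi$ and $\phi+\phi'$ are linearly independent, since $\phi$ has compact support.

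*The matrices.* Let $\rho>1$. Let $\Lambda$ have as entries the numbers $\lambda_j=\rho^{-j}$, $j\ge0$, that are at least $s_-/(s_++H)$. Use the backward time $r=s_++H-t\in[s_+,s_++H]$, and define
$$v_j(r)=\lambda_j^{1-\omega_1/2}\phi(\lambda_jr),\qquad v^\sharp_j(r)=\lambda_j^{1-\omega_1/2}(\phi+\phi')(\lambda_jr).$$
These expressions vanish for every omitted $j\in\mathbb Z$. After multiplication by $r^{2-\omega_1}\log\rho$, the Gram matrix of $(v,v^\sharp)$ is a Riemann sum in the variable $\log s$. As $\rho\downarrow1$ it converges, uniformly in $r$ and $H$, to the Gram matrix of $(\phi,\phi+\phi')$ in $L^2(s^{1-\omega_1}ds)$.

Fix $\rho$ close to $1$, independently of $H$. Then $m\le C\log H$, the ratio $\|v^\sharp\|/\|v\|$ lies in $[1/C,q_1]$, and the angle between $v$ and $v^\sharp$ is bounded away from $0$ and $\pi$. Let $e_\pm$ be the unit vectors along $v/\|v\|\pm v^\sharp/\|v^\sharp\|$, and set
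$$K_t=\frac{\|v^\sharp\|}{\|v\|}\big(e_-e_-^\top-e_+e_+^\top\big).$$
The vectors $e_\pm$ are orthogonal, so $K_t$ has the stated rank, trace and norm. It satisfies $K_tv=-v^\sharp$. It is $C$-Lipschitz because the derivatives of $v$ and $v^\sharp$ have norm at most $C\|v\|/r$.

*The response.* We have
$$\frac{dv}{dr}=\Lambda(v^\sharp-v)=-\Lambda(I+K_t)v .$$
Thus $\Lambda^{-1/2}v$ solves the adjoint equation. Put $e_0=\Lambda^{-1}v(s_+)$, a nonnegative vector of norm at most $C$. Then $v(r)=\Lambda^{1/2}\Phi(H,t)^\top\Lambda^{1/2}e_0$, so
$$M^\top e_0=\int_{s_+}^{s_++H}v(r)\,dr ,$$
which has nonnegative coordinates. Choose $j$ with $\lambda_j\in[s_+/H,\rho s_+/H)$, and let $e_1$ be that coordinate vector. For large $H$, the $j$th coordinate of the integral is $\lambda_j^{-\omega_1/2}\int\phi$. Hence $e_0^\top M(e_0+e_1)\ge H^{\omega_1/2}/C$.

For any $x$, we have $Mx=\Lambda^{1/2}u(H)$, where $u(0)=0$ and $\dot u=-\Lambda^{1/2}(I+K_t)\Lambda^{1/2}u+\Lambda^{1/2}x$. This solution satisfies
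$$\frac d{dt}\|u\|^2\le-2(1-q_1)\|u\|_\Lambda^2+2\|x\|\|u\|_\Lambda\le C\|x\|^2 .$$
Therefore $|e_1^\top Mx|\le C\sqrt{\lambda_jH}\,\|x\|\le C\|x\|$. The unit vector $e$ along $e_0+e_1$ satisfies the first claim.

*The trace.* Row and column $j$ of $K_t$ vanish while $\lambda_jr>s_+$. During that time coordinate $j$ simply decays at rate $\lambda_j$. Since $\|\Phi\|\le1$,
$$|\Phi(H,t)_{jj}|\le\min\{1,\exp(s_+-\lambda_jr)\}.$$
Integrating gives $|M_{jj}|\le s_++1$ for every $j$. ∎

### Proof of Lemma 5

Throughout, $C$ is absolute. Since $\alpha U\le1$ and the losses are convex, all gradient steps are nonexpansive.

*Tracking.* Let $\bar w_t$ and $\hat w_t$ be gradient descent on $F$ and on $F_S$. Nonexpansiveness gives
$$\|\bar w_t-\bar w(\alpha t)\|\le\alpha\tau U^2,\qquad \mathbb E_{\mathcal A}\|w_t-\hat w_t\|^2\le\alpha\tau U^2,$$
$$\|\hat w_t-\bar w_t\|\le Y:=\alpha\sum_{s<T}\|\nabla F_S(\bar w_s)-\nabla F(\bar w_s)\| .$$
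Independence of the samples gives $\mathbb EY^2\le\tau^2U^2/n$. Hence
$$\mathbb E\|w_t-\bar w_t\|^2\le U^C/n, \tag{8}$$
and the same holds for $w_t'$.

McDiarmid's inequality [17] states that a function of independent variables with bounded differences $c_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum c_i^2)$. One sample changes $Y$ by at most $2\tau U/n$. Given $S$, one index changes $w_t$ by at most $2\alpha U$. The probability in the lemma is therefore at most
$$\exp(-n/U^C)+\frac\tau\alpha\exp\Big(-\frac1{\alpha U^C}\Big).$$
Since $1/\alpha\ge n$, this is at most $e^{-\sqrt n}$ once $n$ exceeds a large enough power of $U$.

*Expansion.* Let $W_s$ be the average of $\nabla^2f(\cdot\,;z_{i_s})$ over $[w_s',w_s]$. Let $\bar g$ be the average of $\nabla f(\cdot\,;z_1)$ over $[w_T',w_T]$. Put
$$r_t=\nabla f(w_t';z_1)-\nabla f(w_t';z_0),\qquad \Pi_{t,s}=(I-\alpha W_{s-1})\cdots(I-\alpha W_{t+1}).$$
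Then $\Delta_{t+1}=(I-\alpha W_t)\Delta_t-\alpha\mathbf 1_{\{i_t=1\}}r_t$, and so
$$n\,\widehat\varepsilon(w_T)=\alpha\sum_{t<T}\mathbb E\big[\langle\bar g,\Pi_{t,T}\,r_t\rangle\mid i_t=1\big]. \tag{9}$$
Setting $i_t=1$ moves each run by at most $2\alpha U$, so (8) also holds under this conditioning.

Define $\bar\Pi$ like $\Pi$, with $\nabla^2F(\bar w_s)$ in place of $W_s$. All these products are contractions, and
$$\Pi_{t,T}-\bar\Pi_{t,T}=-\alpha\sum_{t<s<T}\bar\Pi_{s,T}\big(W_s-\nabla^2F(\bar w_s)\big)\Pi_{t,s}.$$
Split the middle factor into three parts.

- The part $W_s-\nabla^2f(\bar w_s;z_{i_s})$ has expected norm at most $U^C/\sqrt n$, by (8).
- The parts $\nabla^2f(\bar w_s;z_{i_s})-\nabla^2F_S(\bar w_s)$ contribute a martingale whose mean squared Frobenius norm is at most $\alpha\tau dU^2$.
- The part $\nabla^2F_S(\bar w_s)-\nabla^2F(\bar w_s)$ has mean squared Frobenius norm at most $dU^2/n$.

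So, at a total cost of $U^C/\sqrt n$ in (9), we may replace $\Pi$ by $\bar\Pi$ and evaluate all gradients at $\bar w_T$ and $\bar w_t$. The sum becomes
$$\alpha\sum_{t<T}\mathbb E_z\big\langle\nabla f(\bar w_T;z)-\nabla F(\bar w_T),\ \bar\Pi_{t,T}\big(\nabla f(\bar w_t;z)-\nabla F(\bar w_t)\big)\big\rangle .$$
This is the Euler approximation of $V$. Its error is at most $\alpha U^C$, because contractions do not amplify the local errors. ∎

### Proof of Theorem 2

Constants here may depend on $\kappa$ and $\theta_1$.

*Normalization.* Replacing $f_y(p)$ by $b_1f_y(p/b_2)$ and $X$ by $b_3X$ gives arbitrary values of $L,\beta,R$. If $a$ is held fixed, this leaves $\kappa$, $Z$, $\delta$ and $\beta\widehat\varepsilon/L^2$ unchanged. We may therefore choose $L,\beta,R$ as convenient.

- For vector outputs, take $\gamma=1-q$, $\beta=1+q$, and $\kappa_1<\kappa$ with $\theta(\kappa_1)>\theta_1$.
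- For scalar outputs, take $\kappa_1=\sqrt\kappa$, $\gamma=1/\kappa_1$ and $\beta=\kappa_1$.

Choose $\omega_1\in(2\theta_1,2\theta(\kappa_1))$. Put $R^2=C_1\log Z$ and $H=Z/(\beta R^2)$, and apply Lemma 4. Take $C_1$ large enough that $m+1\le R^2$. We first treat $D=1$, where $\tau=H$.

*A clock.* The model has parameters in $\mathbb R\times\mathbb R^m$. Along the population flow, its first output will be $p_t=1-\exp(-t/H)$. The loss uses this output to determine the time.

Regard $K_t$ as a function of $p_t$, and extend it by constants outside $[0,p_H]$. This function is $CH$-Lipschitz. Convolve it with a smooth probability density of width $H^{-4}$. Then multiply by a smooth $[0,1]$-valued cutoff that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. Call the result $\tilde K(p)$.

We have $\|\tilde K\|\le q_1$ and $\|\tilde K(p_t)-K_t\|\le CH^{-3}$. The first three derivatives of $\tilde K$ are at most $H^C$. By Duhamel's formula, using $\tilde K(p_t)$ in place of $K_t$ changes $M$ by at most $C/H$ in norm. The conclusions of Lemma 4 thus hold for the new response matrix $\tilde M$.

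Fix a smooth even function $\Theta$ with $\Theta(s)=s^2/2$ for $|s|\le4$, with $0\le\Theta''\le1$, and with $\Theta''(s)=0$ for $|s|\ge5$.

*Vector outputs.* Let $X=\operatorname{diag}(H^{-1/2},\Lambda^{1/2})$, and write the output as $(p,v)$. Let $y=\pm(0,e)$ with equal probabilities, and define
$$f_y(p,v)=\Theta(\|(p-1,v)\|)+\tfrac12v^\top\tilde K(p)v\;\eta(\|v\|/r_0)-\langle y,(p,v)\rangle .$$
Here $\eta$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes on $[1,\infty)$. We require
$$|s\eta'(s)|+|s^2\eta''(s)|\le\epsilon:=(q-q_1)/4 .$$
A smooth step function of a small multiple of $\log s$ has these properties.

The Hessian in $v$ of the middle term has norm at most $q_1+3\epsilon$. Its remaining Hessian blocks have total norm at most $H^Cr_0$. This is at most $\epsilon$ if $r_0$ is a suitable negative power of $H$. The middle term is supported inside the ball $\mathcal K$ of radius $4$ around $(1,0)$. So the loss is curved on $\mathcal K$ with the chosen $\gamma$ and $\beta$, and with $L=C$.

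The population flow has $v=0$ and $\dot p=(1-p)/H$. Along it,
$$\nabla^2F=\operatorname{diag}\big(1/H,\ \Lambda^{1/2}(I+\tilde K(p_t))\Lambda^{1/2}\big). \tag{10}$$
The gradient noise is $\pm(0,\Lambda^{1/2}e)$. Hence $V=e^\top\tilde Me\ge H^{\omega_1/2}/C$.

*Scalar outputs.* Let $\vartheta$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and let $X^\top=(H^{-1/2},\Lambda^{1/2}\vartheta)$. Write $\varrho=\|K_t\|$. Project $\vartheta$ onto the range of $K_t$, and let $\varphi$ be its polar angle measured from the positive eigenvector. Define $\sigma_t(\vartheta)$ through the Poisson kernel:
$$1+\sigma_t(\vartheta)=\frac{1-\varrho^2}{1-2\varrho\cos2\varphi+\varrho^2}=1+2\sum_{l\ge1}\varrho^l\cos2l\varphi .$$
This quantity lies in $[1/\kappa_1,\kappa_1]$. The angle $\varphi$ is uniform, and is independent of the length of the projection and of the orthogonal component. The squared length has mean $2$. It follows that
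$$\mathbb E\sigma_t=0,\qquad \mathbb E[\sigma_t\vartheta]=0,\qquad \mathbb E[\sigma_t\vartheta\vartheta^\top]=K_t. \tag{11}$$
Obtain $\tilde\sigma(p,\vartheta)$ from $\sigma_t(\vartheta)$ by the linear operations that produced $\tilde K$. Then (11) holds for $\tilde\sigma$ and $\tilde K$, and still $1+\tilde\sigma\in[1/\kappa_1,\kappa_1]$.

The label is $y=(\vartheta,\iota)$, where $\iota$ is an independent random sign. Define the loss by $f_y(0)=0$ and
$$f_y'(p)=\Theta'(p-1)+\int_0^p\tilde\sigma(s,\vartheta)\,ds-\iota H\langle e,\vartheta\rangle .$$
It is curved on $\mathcal K=[-3,5]$ with the chosen $\gamma$ and $\beta$, and with $L=CH\sqrt m$. By (11), the population flow again stays on the clock axis, has output $p_t$, and satisfies (10).

The gradient noise is the sum of $-\iota H\langle e,\vartheta\rangle X^\top$ and a vector of norm at most $C\sqrt m$ that does not depend on $\iota$. The cross terms in $V$ vanish, and the second part contributes at least $-CmH$. The clock coordinate of the first part contributes a nonnegative amount. Its other coordinates contribute
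$$H^2\,\mathbb E\big[\langle e,\vartheta\rangle^2\,\vartheta^\top\tilde M\vartheta\big]=\frac{H^2m}{m+2}\big(\operatorname{tr}\tilde M+2e^\top\tilde Me\big).$$
By Lemma 4, both constructions therefore satisfy
$$V\ge\frac{L^2H^{\omega_1/2}}{C\log H}. \tag{12}$$

*General $D$.* Take $D$ copies of the model on disjoint blocks of coordinates, and let each sample use one uniformly random block. The population flow slows by a factor $D$, so $\tau=DH$ as required. The random choice of block adds
$$(1-1/D)\,\big\langle\nabla F(\bar w(H)),\ \Phi(H,t)\nabla F(\bar w(t))\big\rangle$$
to the integrand of $V$, written in terms of one copy. This is nonnegative because $\Phi(H,t)\nabla F(\bar w(t))=\nabla F(\bar w(H))$. So the new value of $V$ is at least $D$ times (12).

Lemma 5 applies with $U=(DZ)^C\ge R$. If $w_t$ is within $1/U$ of the population flow, all its outputs lie in $\mathcal K$. Hence $\delta\le e^{-\sqrt n}$. For $n$ above a large enough power of $DZ$, the lemma also gives $n\,\widehat\varepsilon(w_T)\ge V/2$. Finally, $H\ge Z/(C\log Z)$ and $\omega_1/2>\theta_1$, so the constants and logarithms are absorbed when $Z\ge C$. ∎

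## Appendix C: Proofs for Section 4.3

### Proof of Lemma 6

The pairs $(S,w_t)$ and $(S',w_t')$ are exchangeable. Therefore
$$\mathbb E[F_S(w_t')-F_S(w_t)]=\mathbb E[F_S(w_t')-F_{S'}(w_t')]=\widehat\varepsilon(w_t)/n .$$
It follows that
$$\mathbb E\langle\Delta_t,\nabla F_S(w_t)\rangle=-\mathbb E\langle\Delta_t,\nabla F_{S'}(w_t')\rangle=\mathbb E\mathcal B_t-\widehat\varepsilon(w_t)/n .$$
Expanding $\|\Delta_t-\alpha(G_t-G_t')\|^2$ gives
$$\mathbb E\|\Delta_{t+1}\|^2=\mathbb E\|\Delta_t\|^2-4\alpha\Big(\mathbb E\mathcal B_t-\frac{\widehat\varepsilon(w_t)}n\Big)+\alpha^2\mathbb E\|G_t-G_t'\|^2 .$$
Sum over $t<T$ and multiply by $n/(4\tau)$. ∎

### Proof of Theorem 3

**Part (a).** As in (5), either output satisfies $|\widehat\varepsilon(w)|\le\frac LT\sum_{t<T}\mathbb E\|X_1u_t\|+\varepsilon_0$. By (2), and (3) with $s=0$,
$$\frac1T\sum_{t<T}\mathbb E_{\mathcal A}\|X_1u_t\|\le C\sqrt{\frac{h_1\Gamma}{\alpha\beta}}\le\frac{CL(h_0+h_1+an)}{\beta n}.$$
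Take expectations and use $an\le d_\tau$.

**Part (b).** Define
$$E_t=\frac1n\sum_{j=1}^n\|\nabla\psi(X_jw_t)-\nabla\psi(X_jw_t')\|^2,\qquad \mathcal E=\frac\beta\tau\mathbb E\|\Delta_T\|^2+\frac1T\sum_{t<T}\mathbb E[E_t].$$
Convexity and smoothness give $\mathcal B_t\ge E_t/(2\beta)$. Also $\mathbb E_t\|G_t-G_t'\|^2\le R^2E_t+4L^2R^2/n$. Since $a\le1$, Lemma 6 yields
$$\widehat\varepsilon(w_{\rm rand})\ge\frac{n\mathcal E}{4\beta}-\alpha L^2R^2. \tag{13}$$

To bound $\mathcal E$ from below, we test the divergence against the label noise of the replaced sample. Put
$$\tilde y=\operatorname{Cov}(y_1\mid X_1)^{-1}\big(y_1-\mathbb E[y_1\mid X_1]\big),\qquad v=(\Sigma+\lambda I)^{-1}X_1^\top\tilde y,$$
$$\bar d=\mathbb E\operatorname{tr}\big[X_1(\Sigma+\lambda I)^{-1}X_1^\top\big]\ge d_\tau .$$
Condition on the indices and on all data except $y_1$. This fixes $\Sigma$ and the entire run $w'$. Under this conditioning,
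$$\mathbb E\tilde y=0,\qquad \mathbb E[y_1\tilde y^\top]=I,\qquad \mathbb E[\tilde y\tilde y^\top]\preceq\sigma^{-2}I .$$
Therefore
$$\mathbb E\|v\|^2_{\Sigma+\lambda I}\le\frac{\bar d}{\sigma^2},\qquad \mathbb E\big\langle v,\nabla F_S(w_t')-\nabla F_{S'}(w_t')\big\rangle=-\frac{\bar d}n .$$
Take the inner product of the update of $\Delta_t$ with $v$, sum over $t$, and divide by $\tau$:
$$\frac{\bar d}n=\frac1\tau\mathbb E\langle v,\Delta_T\rangle+\frac1T\sum_{t<T}\mathbb E\big\langle v,\nabla F_S(w_t)-\nabla F_S(w_t')\big\rangle .$$
The inner product at time $t$ is at most $\|v\|_\Sigma\sqrt{E_t}$. Since $1/(\lambda\tau^2)=\beta/\tau$, the Cauchy–Schwarz inequality gives
$$\frac{\bar d}n\le\big(\mathbb E\|v\|^2_{\Sigma+\lambda I}\big)^{1/2}\,\mathcal E^{1/2}.$$
Hence $\mathcal E\ge\sigma^2\bar d/n^2$. Substituting in (13) completes the proof. ∎
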